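# Limits to the Tractable Solution of Infinite Horizon Nonholonomic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long a horizon makes the finite horizon approximation of a nonholonomic optimal control problem easy to solve. We first study sampled generalized Brockett integrators with $q$ nonholonomic constraints, unit quadratic stage cost, a large quadratic terminal weight, and initial states near the origin. There are two thresholds, each with a sharp leading constant. The problem remains NP-hard to approximate within any polynomial factor at horizons $(2-o(1))\sqrt q$, but has a polynomial time constant factor solution from $(2+\epsilon)\sqrt q+2$ on. Local minima of small cost can exceed the optimum by any factor at every horizon from $3$ to $q$, but are within a constant factor of it from $(1+\epsilon)(q+3)$ on. For these systems, a semidefinite program gives the infinite horizon cost-to-go to leading order at the origin. For nilpotent systems of degree three no horizon helps: the cost-to-go near the origin is NP-hard to approximate within any polylogarithmic factor in the dimension, even with a free final time.

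**Keywords:** Nonholonomic systems, infinite horizon optimal control, computational complexity, local minima

## I. Introduction

Infinite horizon optimal control problems are usually solved through finite horizon approximations. When the linearization at the origin is controllable, the Riccati equation supplies a terminal cost that is cheap to compute and asymptotically exact [2]. Nonholonomic systems do not have a controllable linearization. For them, Mohamed, Abhijeet, Sharma, Goyal and Chakravorty [1] use a heuristic terminal cost and a free final time, and show that the cost converges to the optimum as the terminal set shrinks. Their algorithm sweeps through the horizons, solves each problem with the local method iLQR, and stops when the final state lies in the terminal set. This raises three questions. Which problems in the sweep can be solved efficiently? At which horizons can a local method be trusted? Can the heuristic terminal cost be replaced by an accurate and computable one?

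The model predictive control literature has examined quadratic costs for such systems from the standpoint of stability. These costs can fail to stabilize at every fixed horizon [3], [5], while costs adapted to the homogeneous approximation succeed [4], [5]. Those results assume that the optimization is solved globally. General hardness results for nonlinear control are surveyed in [6]. We know of none that locates the horizon, or the degree of nonholonomy, at which the difficulty disappears.

The closest results concern low-rank semidefinite programming. A program with $q$ constraints has a solution of rank $O(\sqrt q)$ [7], [8]. Local search over factorizations of that rank succeeds for generic costs [9], [10], but not for all costs [11]. Here the horizon plays the role of the rank. We also borrow index counting on spaces of horizontal paths [12], the hidden convexity of time-invariant quadratic problems [13], and the encoding of polynomial equations by rank conditions [14]. Our degree three reduction passes through $\ell_p$ minimization with $p<1$, which is known to be NP-hard [15], and adapts the label cover encoding of [16].

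The main contribution is a pair of lower bounds on the horizon, with matching upper bounds. They concern generalized Brockett integrators with $q$ constraints and unit quadratic stage cost, near the origin and with a large terminal weight.

| Requirement | Can fail | Holds within a constant factor |
|---|---|---|
| Polynomial time solution (if P ≠ NP) | $T=(2-o(1))\sqrt q$ (Theorem 1) | $T\ge(2+\epsilon)\sqrt q+2$ (Theorem 2) |
| Near-optimality of all local minima of small cost | $3\le T\le q$ (Theorem 3) | $T\ge(1+\epsilon)(q+3)$ (Theorem 4) |

For these systems we also obtain an asymptotically exact terminal cost (Corollary 1). Theorem 5 shows that this improvement of [1] cannot be extended to degree three unless P = NP. Section II states the problem, Section III treats degree two, and Section IV treats degree three.

## II. Problem Formulation

Let $x_{k+1}=f(x_k,u_k)$ with $x_0=x\in\mathbb R^n$ and unconstrained inputs. Throughout,
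$$c(x,u)=|x|^2+|u|^2,\qquad \phi(x)=S|x|^2,\quad S\ge2,\qquad \Omega_M=\{x:\phi(x)\le M\}.$$
The infinite horizon, finite horizon and free final time problems of [1] are
$$J^*(x)=\inf_u\sum_{k=0}^\infty c(x_k,u_k),\tag{IH-OCP}$$
$$J^T(x)=\min_u F,\qquad F=\sum_{k=0}^{T-1}c(x_k,u_k)+\phi(x_T),\tag{FH-OCP}$$
$$J^M(x)=\inf_{u,T}\Big\{\sum_{k=0}^{T-1}c(x_k,u_k)+M\ :\ x_T\in\Omega_M\Big\}.\tag{AC-OCP}$$

Every system below is the exact sampling, with unit period, of a driftless bracket-generating system. Its *degree* is the length of the Lie brackets needed to span the state space. All assumptions of [1] hold. The cost is positive definite, Chow's theorem steers every state to the origin, and $u=0$ makes $\Omega_M$ invariant, with $\delta=M/S$ in their notation.

In degree two we consider the generalized Brockett integrators [17]
$$y_{k+1}=y_k+u_k,\qquad z_{k+1}=z_k+\omega(y_k,u_k).\tag{1}$$
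Here $x=(y,z)\in\mathbb R^m\times\mathbb R^q$ and $\omega_i(y,u)=y^{\mathsf T}A_iu$, where $A_1,\dots,A_q$ are linearly independent skew-symmetric matrices. We write
$$A(\lambda)=\sum_i\lambda_iA_i,\qquad \nu^2=\sum_i\|A_i\|_F^2,\qquad \Gamma(\theta)=\sqrt{1+\tfrac95\tan^2\theta}\quad(0\le\theta<\pi/2).$$
Unmarked matrix norms are spectral norms. In complexity statements the system is part of the input, the data are rational, and $T$ is written in unary.

## III. Horizon Thresholds for Systems of Degree Two

### A. Loops and a Lower Bound on the Cost

We identify a control with its path $y=(y_0,\dots,y_T)$, and call the path a *loop* if $y_0=y_T=0$. Put $\|y\|^2=\sum_{k\le T}|y_k|^2$ and
$$E(y)=\sum_{k<T}\big(|y_k|^2+|y_{k+1}-y_k|^2\big),\quad \Delta(y)=\sum_{k<T}\omega(y_k,y_{k+1}),\quad Z=\sum_{k<T}|z_k|^2.$$
Then $z_T=z_0+\Delta(y)$ and
$$F=E(y)+S|y_T|^2+S|z_T|^2+Z.\tag{2}$$
Since $|z_k-z_T|\le\nu\|y\|^2$, we have
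$$Z\le 2T\big(|z_T|^2+\nu^2\|y\|^4\big).\tag{3}$$

For a skew matrix $A$, let $C=I-A/2$ and define
$$Q_A(y)=E(y)+\sum_{k<T}y_k^{\mathsf T}Ay_{k+1}=2|y_0|^2+3\sum_{k=1}^{T-1}|y_k|^2+|y_T|^2-2\sum_{k<T}y_k^{\mathsf T}Cy_{k+1}.\tag{4}$$
Thus $Q_{A(\lambda)}=E+\lambda^{\mathsf T}\Delta$. A path is stationary for $Q_A$, with its endpoints fixed, exactly when
$$C^{\mathsf T}y_{k-1}+Cy_{k+1}=3y_k,\qquad 1\le k<T.\tag{5}$$

**Lemma 1.** *Let $G=(I+A^{\mathsf T}A/4)^{1/2}$. On loops, the eigenvalues of $Q_A$ are $3-2g\cos(\pi j/T)$, where $1\le j<T$ and $g$ runs over the eigenvalues of $G$ with multiplicity.*

*Proof.* The matrix $U=G^{-1}C$ is orthogonal and commutes with $G$. The isometry $\zeta_k=U^ky_k$ turns $y_k^{\mathsf T}Cy_{k+1}$ into $\zeta_k^{\mathsf T}G\zeta_{k+1}$. Diagonalizing $G$ leaves scalar tridiagonal Toeplitz forms, whose eigenvectors are $\sin(\pi jk/T)$. ∎

In particular, for $j<T/2$, a singular value $\alpha$ of $A$ gives a zero eigenvalue in harmonic $j$ exactly when $\alpha=\sqrt5\,\Gamma(\pi j/T)$. We next use different harmonics to perform several maneuvers at once.

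**Lemma 2.** *Let $r<T/2$ and $a_l,b_l\in\mathbb R^m$ for $1\le l\le r$. There is a loop with*
$$\Delta(y)=\sum_l\omega(a_l,b_l),\qquad E(y)\le\frac{\sqrt5}{2}\,\Gamma(\pi r/T)\sum_l\big(|a_l|^2+|b_l|^2\big).$$

*Proof.* On scalar loops, $E$ is positive definite and $[f,g]=\sum_k(f_kg_{k+1}-g_kf_{k+1})$ is skew. The normal form of a skew form gives $E$-orthonormal loops $f^l,g^l$, for $1\le l<T/2$, with $[f^l,g^l]=\sigma_l\ge0$ and all pairings between different indices zero.

The form $E(f)+E(g)+\alpha[f,g]$ on planar loops is singular for $\alpha>0$ exactly when some $\alpha\sigma_l=2$. By Lemma 1, this happens at the distinct values $\alpha=\sqrt5\,\Gamma(\pi l/T)$, $1\le l<T/2$. After reordering, $2/\sigma_l=\sqrt5\,\Gamma(\pi l/T)$.

Take $y_k=\sum_{l\le r}\sigma_l^{-1/2}(f^l_ka_l+g^l_kb_l)$. Orthogonality gives the stated $\Delta(y)$ and $E(y)=\sum_l\sigma_l^{-1}(|a_l|^2+|b_l|^2)$. ∎

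For $\|A(\lambda)\|\le\sqrt5$, let $P(\lambda)=\frac12\big(I+(5I-A(\lambda)^{\mathsf T}A(\lambda))^{1/2}\big)$. For $2\le S\le\infty$, define
$$W_S(y,z)=\max_{\|A(\lambda)\|\le\sqrt5}\Big\{\lambda^{\mathsf T}z+y^{\mathsf T}P(\lambda)y-\frac{|\lambda|^2}{4S}\Big\}.\tag{6}$$
This is a semidefinite program. Indeed, by operator monotonicity of the square root, we may replace $P(\lambda)$ by $(I+R)/2$ and also maximize over symmetric $R$ with $R^2+A(\lambda)^{\mathsf T}A(\lambda)\preceq5I$.

Since $P(0)\succeq I$ and $P(\lambda)\succeq I/2$,
$$W_S(y,z)\ge|y|^2,\qquad W_S(y,z)\ge\tfrac12|y|^2+W_S(0,z).\tag{7}$$
The feasible set in (6) is compact, so $W_S(x)\le W_\infty(x)\to0$ as $x\to0$.

**Lemma 3.** *For every $x$ and $T$, $W_S(x)\le J^T(x)$ and $W_\infty(x)\le J^*(x)$.*

*Proof.* Fix a feasible $\lambda$, and let $V(x)=\lambda^{\mathsf T}z+y^{\mathsf T}Py$ with $P=P(\lambda)$. This matrix commutes with $C=I-A(\lambda)/2$, and $(2I-P)(I+P)=CC^{\mathsf T}$. Minimizing over $y'$ therefore gives
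$$2|y|^2-2y^{\mathsf T}Cy'+y'^{\mathsf T}(I+P)y'\ge y^{\mathsf T}Py.$$
With $y'=y+u$, this implies $V(x)\le c(x,u)+V(f(x,u))$. Sum this along a trajectory. For FH-OCP, $P\preceq2I$ gives $V(x_T)\le\phi(x_T)+|\lambda|^2/(4S)$. For IH-OCP, finite cost implies $V(x_k)\to0$. ∎

### B. Hardness Just Below the Horizon $2\sqrt q$

**Theorem 1.** *Fix $\epsilon>0$. Consider inputs consisting of a system (1), a vector $\bar z$, an integer $B$, and a horizon with $2\sqrt q-q^\epsilon\le T\le2\sqrt q$. It is NP-hard to distinguish the following cases, each of which holds for all $\rho\in(0,1]$, with $x_0=(0,\rho\bar z)$.*

*(a) Some control reaches $x_T=0$ at cost at most $B\rho$.*

*(b) Every control has $|x_k|\ge10^{-3}\rho$ for all $k\le T$.*

*Proof.* We reduce from positive one-in-three satisfiability, which is NP-complete [18]. It asks for $s\in\{0,1\}^N$ satisfying given equations $s_i+s_j+s_l=1$. By Gaussian elimination, we may assume that the equations are consistent over $\mathbb R$ and keep only a maximal independent subset, of size $N'\le N$. We may also assume $N\ge5$. Set $r=N^{\lceil1/\epsilon\rceil}$ and $T=2r+3$.

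Let $y\in\mathbb R^{2r}\times\mathbb R^{2N+2}$, with the second factor indexed by $0,0',1,1',\dots,N,N'$. Associate with a path the skew matrix
$$X=\sum_k(y_ky_{k+1}^{\mathsf T}-y_{k+1}y_k^{\mathsf T})=\begin{pmatrix}H&V\\-V^{\mathsf T}&Y\end{pmatrix},\qquad H=\begin{pmatrix}H_1&H_2\\-H_2^{\mathsf T}&H_3\end{pmatrix},$$
where each $H_i$ is $r\times r$. Impose the equations
$$H_1+H_3=0,\qquad H_2+H_2^{\mathsf T}=2I,\qquad V=0,\tag{8}$$
$$Y_{00'}=1,\quad Y_{0i}=Y_{0'i'}=0,\quad Y_{i0'}=Y_{0i'},\quad Y_{ii'}=Y_{0i'}\qquad(1\le i\le N),\tag{9}$$
$$Y_{0i'}+Y_{0j'}+Y_{0l'}=1\quad\text{for each retained equation}.\tag{10}$$
Counting symmetric entries once, these are
$$q=r^2+2r(2N+2)+4N+1+N'$$
independent linear equations, which we write as $L(X)=-\bar z$. Each $L_i(X)$ equals $\sum_ky_k^{\mathsf T}A_iy_{k+1}$ for an integer skew matrix $A_i$. These matrices define the system.

We have $(r+\frac32)^2\le q\le(r+2N+2)^2$ and $q^\epsilon\ge N^2\ge4N+1$, so $T$ lies in the stated range.

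*1) A solution $s$ exists.* Put $a=e_0+\sum_is_ie_i$ and $b=e_{0'}+\sum_is_ie_{i'}$. Then $Y=ab^{\mathsf T}-ba^{\mathsf T}$, $H_2=I$ and $H_1=H_3=0$, $V=0$ solve (8)–(10). This $X$ is a sum of $r+1<T/2$ skew matrices of rank two. Also,
$$\sqrt5\,\Gamma(\pi(r+1)/T)\le 3/\sin(\pi/(2T))\le3T.$$
Lemma 2 gives a loop with $\Delta=-\bar z$ and $E\le E_0:=3T(r+N+1)$. Scale it by $\sqrt\rho$. By (3), case (a) holds with $B=E_0+2T\nu^2E_0^2$.

*2) Case (b) fails.* We show that a solution exists. After rescaling, some path of at most $T$ steps with $y_0=0$ has $|L(X)+\bar z|<\tau:=10^{-3}$. The range of $X$ lies in the span of the points of the path. A skew matrix has even rank, so $\operatorname{rank}X\le2r+2$.

For $v=(a,b)\in\mathbb R^{2r}$ and $v'=(-b,a)$,
$$v^{\mathsf T}Hv'=a^{\mathsf T}H_2a+b^{\mathsf T}H_2b-a^{\mathsf T}(H_1+H_3)b\ge(1-\sqrt2\tau)|v|^2.$$
Hence $H$ is invertible and $\|H^{-1}\|\le2$. The Schur complement $\tilde Y=Y+V^{\mathsf T}H^{-1}V$ is skew, has rank at most two, and satisfies $\|\tilde Y-Y\|\le2\tau^2$. It therefore satisfies each equation of (9)–(10) within $2\tau$.

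Its $4\times4$ Pfaffians vanish, so
$$\tilde Y_{00'}\tilde Y_{ii'}=\tilde Y_{0i}\tilde Y_{0'i'}+\tilde Y_{0i'}\tilde Y_{i0'}.$$
For $t_i=\tilde Y_{0i'}$, this gives $|t_i^2-t_i|\le4\tau|t_i|+3\tau$. Thus $|t_i|\le2$, and $t_i$ is within $22\tau$ of some $s_i\in\{0,1\}$. These integers satisfy each retained equation within $68\tau<1$, and hence exactly. ∎

If $K\ge1$ and $S>10^6KB/\rho$, the values of $J^T(x_0)$ in the two cases differ by more than the factor $K$. FH-OCP is therefore NP-hard to approximate within any $K$, at any scale $\rho$, provided both have polynomial bit length. Taking $M=B\rho$ shows that the first horizon at which the exact sweep of [1] enters $\Omega_M$ is also NP-hard to compute.

### C. A Polynomial Time Solution Above $2\sqrt q$

**Theorem 2.** *For a system (1), let $T\ge2\lfloor\sqrt q\rfloor+2$ and $\gamma=\Gamma\big(\pi\lfloor\sqrt q\rfloor/(T-1)\big)$. Suppose that $S\ge20T$ and that $x$ is small enough that $80T\nu^2\gamma W_S(x)\le1$. Then a control with*
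$$F\le5\gamma W_S(x)\le5\gamma J^T(x)$$
*can be computed in polynomial time.*

*Proof.* For Hermitian $X$, put $\mathcal A(X)_j=\operatorname{tr}(\mathrm iA_jX)$. Solve the convex problem
$$\min_{X\succeq0}\ \sqrt5\operatorname{tr}X+S|z_0-\mathcal A(X)|^2.\tag{11}$$
At a minimizer, $\lambda=2S(z_0-\mathcal A(X))$ satisfies $\mathrm iA(\lambda)\preceq\sqrt5I$ and $\lambda^{\mathsf T}\mathcal A(X)=\sqrt5\operatorname{tr}X$. The spectrum of $\mathrm iA(\lambda)$ is symmetric, so $\lambda$ is feasible in (6). The value of (11) is therefore $\lambda^{\mathsf T}z_0-|\lambda|^2/(4S)\le W_S(0,z_0)$.

We reduce the rank $r$ of $X$ as in [7], [8]. If $r^2>q$, some nonzero Hermitian $X'$ supported on the range of $X$ has $\mathcal A(X')=0$. Choose its sign so that $\operatorname{tr}X'\le0$. It then has a negative eigenvalue. Moving along $X'$ to the boundary of the cone lowers the rank without increasing (11). After at most $m$ such moves, $r\le\lfloor\sqrt q\rfloor$.

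Write $X=\frac12\sum_{l\le r}(a_l+\mathrm ib_l)(a_l+\mathrm ib_l)^*$. Then
$$\mathcal A(X)=-\sum_l\omega(a_l,b_l),\qquad \operatorname{tr}X=\tfrac12\sum_l(|a_l|^2+|b_l|^2).$$
Apply $u_0=-y_0$, which leaves $z$ unchanged, and then the loop of Lemma 2 with $T-1$ steps. The final state is $(0,z_0-\mathcal A(X))$. By (7),
$$F-Z\le2|y_0|^2+\gamma W_S(0,z_0)\le4\gamma W_S(x).$$
By (3) and the hypotheses, $Z\le(F-Z)/5$. Hence $F\le4.8\gamma W_S(x)$.

The computation uses one semidefinite program and polynomially many linear algebra operations. Rounding errors in the rank reduction only add, since each exact move preserves $\mathcal A(X)$ and does not raise the trace. No terminal constraint has to be met exactly. Polynomially many bits of precision therefore suffice for the factor $5\gamma$. ∎

For $T\ge(2+\epsilon)\sqrt q+2$, the factor is at most $5\Gamma(\pi/(2+\epsilon))$. Together with Theorem 1, this identifies the leading constant $2$.

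### D. Spurious Local Minima up to the Horizon $q$

Local search can need a much longer horizon.

**Theorem 3.** *Let $3\le T\le q$ and $K>1$. There are a system (1) with $q$ constraints and states $x_\rho\to0$ with the following property. For all small $\rho>0$ and all $S\ge\rho^{-3}$, FH-OCP from $x_\rho$ has a local minimum of cost $F=O(\rho^2)$ with $F>KJ^T(x_\rho)$.*

*Proof.* It suffices to take $q=T$, since we can append decoupled Brockett integrators that start at zero.

*1) A path with independent points.* Let $A_0$ be the $T\times T$ skew tridiagonal matrix with ones above the diagonal. The vector $e_1$ is cyclic for $A_0$, so cyclic vectors are dense. Put $A=\alpha A_0$ and $\alpha^*=\sqrt5\,\Gamma(\pi/T)/\|A_0\|$. By Lemma 1, $Q_A$ is positive definite on loops for $0<\alpha<\alpha^*$, and has a nonzero loop in its kernel at $\alpha^*$.

Let $\bar p$ be the path obtained by solving (5) backward from $\bar p_T=0$ and $\bar p_{T-1}=b$. At $\alpha=\alpha^*$, some $b\ne0$ gives $\bar p_0=0$. By continuity, we can fix $\alpha\in(0,\alpha^*)$ and a cyclic $b$ with
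$$E(\bar p)>3K|\bar p_0|^2.\tag{12}$$

We have $\bar p_{T-1-j}=R_j(A)b$, where $R_{-1}=0$, $R_0=1$ and
$$(1+s/2)R_{j+1}(s)=3R_j(s)-(1-s/2)R_{j-1}(s).$$
By induction, $R_j$ has a pole of order exactly $j$ at $-2$, has no other pole, and is bounded at infinity. The functions $(1+s/2)^{T-1}R_j(s)$, $0\le j<T$, are thus independent polynomials of degree below $T$. Since $b$ is cyclic, $\bar p_0,\dots,\bar p_{T-1}$ are independent.

It follows that the vectors $\bar p_{k-1}-\bar p_{k+1}$, $1\le k<T$, are independent. Choose a $(T-1)\times T$ matrix $\Pi$ that maps them to the standard basis.

*2) The system.* For $y=(p,v,w)\in\mathbb R^T\times\mathbb R\times\mathbb R$ and $\kappa>0$, set
$$\omega(y,y')=\big(p^{\mathsf T}Ap'+\kappa(vw'-wv'),\ \ \Pi(pv'-p'v)\big)\in\mathbb R\times\mathbb R^{T-1}.$$
These are $T$ independent skew forms. Let $\bar y=(\bar p,0,0)$ and $\bar z=-\Delta(\bar y)$. Only the first coordinate $\bar z_1$ can be nonzero, and it does not depend on $\kappa$. Let $\mathcal F$ be the set of paths with $y_0=\bar y_0$, $y_T=0$ and $\Delta(y)=-\bar z$.

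The last $T-1$ equations defining $\mathcal F$ read
$$\sum_{k=1}^{T-1}v_k\,\Pi(p_{k-1}-p_{k+1})=0.$$
On a small closed ball $\mathcal B$ of paths around $\bar y$, with $y_0$ fixed, they force $v\equiv0$. The first equation then fixes $\sum_kp_k^{\mathsf T}Ap_{k+1}$. Hence, on $\mathcal F\cap\mathcal B$,
$$E(y)-E(\bar y)=Q_A(p)-Q_A(\bar p)+E(w)=Q_A(p-\bar p)+E(w).$$
So $\bar y$ is the unique minimizer of $E$ on $\mathcal F\cap\mathcal B$.

Another member of $\mathcal F$ has $p_k=0$ for $k\ge1$, $w_1v_2=\bar z_1/\kappa$, $|w_1|=|v_2|$, and all other $v_k,w_k$ zero. For this path, $E=2|\bar p_0|^2+6|\bar z_1|/\kappa$. Fix $\kappa$ so that this is at most $3|\bar p_0|^2$.

*3) The unconstrained problem.* From $x_\rho=(\rho\bar y_0,\rho^2\bar z)$, the path $\rho y$ has
$$F/\rho^2=E(y)+S|y_T|^2+S\rho^2|\bar z+\Delta(y)|^2+O(\rho^2),$$
uniformly for bounded $y$. Let $y^\rho$ minimize $F$ over $\mathcal B$. Comparison with $\bar y$ bounds the minimum of $F/\rho^2$ by $E(\bar y)+O(\rho^2)$.

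As $\rho\to0$ with $S\ge\rho^{-3}$, every limit point of $y^\rho$ therefore lies in $\mathcal F\cap\mathcal B$ and has $E\le E(\bar y)$. Thus $y^\rho\to\bar y$, uniformly in $S$. For small $\rho$, $y^\rho$ is interior to $\mathcal B$ and gives a local minimum of cost $(E(\bar y)+o(1))\rho^2$.

The other member of $\mathcal F$ gives $J^T(x_\rho)\le(3|\bar p_0|^2+o(1))\rho^2$. Now apply (12). ∎

The example has a cheap maneuver in the $(v,w)$ plane. The path $\bar p$ spans so many directions that any small use of $v$ violates one of the other $T-1$ constraints. We show next that $q$ constraints cannot block a cheap maneuver once $T\ge q+3$.

### E. Near-Optimality of Local Minima Beyond $q$

**Theorem 4.** *Fix a system (1) and $T\ge q+3$, and put $\theta=\pi(q+2)/(2T)$.*

*(a) There is $\eta>0$ such that, for all $x$ and all $S\ge1/\eta$, every local minimum of FH-OCP with cost $F\le\eta$ satisfies*
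$$F\le9\Gamma(\theta)^2W_S(x)\le9\Gamma(\theta)^2J^T(x).$$

*(b) For each $\epsilon>0$ there is $L$, depending only on $\epsilon$, such that for $T\ge Lq$ the same holds with the factor $1+\epsilon$.*

*The number $\eta$ may depend on the system, $T$ and $\epsilon$.*

*Proof.* Assume $F>0$. Implied constants depend on the system and $T$, and $o(1)$ refers to $F+1/S\to0$. We have $\|y\|^2\le F$ and $|z_k|^2\le F$. Together with (3), this gives, for derivatives in $y_1,\dots,y_T$,
$$Z=o(F),\qquad \nabla Z=O(F),\qquad \nabla^2Z=o(1).\tag{13}$$
Set $\lambda=2Sz_T$, $A=A(\lambda)$ and $W=W_S(x)$.

*1) The multiplier is bounded.* Let $\xi$ be a loop in the kernel of the derivative of $\Delta$ at $y$. The second-order necessary condition for (2) gives
$$Q_A(\xi)\ge-o(1)\|\xi\|^2.$$
Such loops form a subspace of codimension at most $q$.

If $A\ne0$, the largest eigenvalue of $G$ has multiplicity at least two, since $A$ is skew. By Lemma 1, the harmonics $j\le\lfloor q/2\rfloor+1$ then span a space of dimension greater than $q$ on which
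$$Q_A(\xi)\le(3-2\|G\|\cos\theta)\|\xi\|^2.$$
The two subspaces meet nontrivially, so $2\|G\|\cos\theta\le3+o(1)$. This also holds if $A=0$. Consequently there is $\gamma=\Gamma(\theta)+o(1)$, with $\gamma\ge1$, such that
$$\|A\|\le\sqrt5\,\gamma,\qquad \|C\|\le\tfrac32\gamma.$$

*2) Comparison with $W$.* Since $S|z_T|^2=\lambda^{\mathsf T}z_T-|\lambda|^2/(4S)$,
$$F=\lambda^{\mathsf T}z_0-\frac{|\lambda|^2}{4S}+Q_A(y)+S|y_T|^2+Z.$$
Stationarity in the direction $(0,y_1,\dots,y_T)$, together with (4) and (13), gives
$$Q_A(y)+S|y_T|^2=2|y_0|^2-y_0^{\mathsf T}Cy_1+o(F).$$
The multiplier $\mu=\lambda/\gamma$ is feasible in (6). As $\gamma\ge1$ and $P(\mu)\succeq0$,
$$\lambda^{\mathsf T}z_0-\frac{|\lambda|^2}{4S}\le\gamma\Big(\mu^{\mathsf T}z_0-\frac{|\mu|^2}{4S}\Big)\le\gamma W-y_0^{\mathsf T}P(\mu)y_0.$$
Therefore
$$F\le\gamma W+d+o(F),\qquad d=y_0^{\mathsf T}(2I-P(\mu))y_0-y_0^{\mathsf T}Cy_1.\tag{14}$$
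By (7),
$$d\le2W+\tfrac32\gamma\sqrt{WF}\le\big(2+\tfrac98\gamma^2\big)W+\tfrac12F.$$
Hence $F\le(\frac{33}4+o(1))\gamma^2W$, which proves (a).

*3) Long horizons.* By (13), $y$ satisfies (5) with error $O(F)$. Let $\hat y$ be the exact solution of (5) with the same $y_0$ and $y_1$. Then $\|\hat y-y\|=O(F)$, so $\|\hat y\|^2\le(1+o(1))F$.

Pass to $U^k\hat y_k$ as in Lemma 1 and diagonalize $G$. Each scalar component $\zeta$ solves
$$g(\zeta_{k-1}+\zeta_{k+1})=3\zeta_k,\qquad 1\le g\le\sqrt{1+5\gamma^2/4}.$$
Its contribution to $d$ is
$$(2-p)\zeta_0^2-g\zeta_0\zeta_1,\qquad p=\tfrac12\Big(1+\sqrt{5-4(g^2-1)/\gamma^2}\Big).\tag{15}$$

Given $\epsilon'>0$, we claim that (15) is at most $\epsilon'\|\zeta\|^2$ whenever $\gamma-1$ and $1/T$ are below a constant depending only on $\epsilon'$. Otherwise, take counterexamples of unit norm with $\gamma\to1$ and $T\to\infty$. A subsequence converges pointwise to a square-summable solution of the recurrence, for some $g\in[1,3/2]$.

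If $g=3/2$, the limit is affine in $k$, and hence zero. If $g<3/2$, it is the decaying geometric solution, for which
$$g\zeta_1=\tfrac12\big(3-\sqrt{9-4g^2}\big)\zeta_0=(2-p)\zeta_0.$$
In both cases (15) tends to zero, a contradiction.

Now $T\ge Lq$ implies $T\ge L$ and $\theta\le3\pi/(2L)$. For large $L$, summing over the components gives $d\le(\epsilon'+o(1))F$. Then (14) yields $(1-\epsilon'-o(1))F\le\gamma W$. Taking $\epsilon'$ small and then $L$ large proves (b). ∎

**Corollary 1.** *For every system (1), $J^*(x)/W_\infty(x)\to1$ as $x\to0$.*

*Proof.* Lemma 3 gives $J^*\ge W_\infty$. Fix $\epsilon>0$ and a horizon for which Theorems 2 and 4(b) apply. For small $x$ and all large $S$, Theorem 2 gives $J^T(x)\le\eta$. Applying Theorem 4(b) to a global minimizer gives $J^T(x)\le(1+\epsilon)W_\infty(x)$.

As $S\to\infty$, a subsequence of the minimizers converges to a control with $x_T=0$ and cost at most $(1+\epsilon)W_\infty(x)$. Extend this control by zero. ∎

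### F. Discussion

*Where should the sweep start?* A sweep from $T=1$ passes through problems that are NP-hard in general, and then through problems whose local minima can be arbitrarily poor. The stopping test need not detect these minima: in Theorem 3, the terminal cost is a vanishing fraction of the total. Starting at a large multiple of $q$ removes this difficulty for solutions of small cost, provided $S$ is large. The proof of Theorem 4 uses only the first- and second-order necessary conditions, so it applies to any solver that meets both.

*Must the terminal cost be heuristic?* For the systems (1), the semidefinite program $W_\infty$ has vanishing relative error at the origin. It can therefore take the place that the Riccati cost has in [2].

## IV. Hardness for Systems of Degree Three

We now show that a free final time does not remove the difficulty in degree three. Let $D$ be an integer matrix of full row rank, with columns $D_1,\dots,D_N$. Consider
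$$\dot v_j=u_j,\qquad \dot w_j=u'_j,\qquad \dot a_j=v_ju'_j\quad(1\le j\le N),\qquad \dot z=\sum_jv_j^2u'_j\,D_j.\tag{16}$$
The two vector fields of block $j$ have bracket $\partial_{a_j}+2v_jD_j\cdot\partial_z$. A further bracket with $\partial_{v_j}$ gives $2D_j\cdot\partial_z$. The system is nilpotent and has degree three at every point.

**Lemma 4.** *Along any $T$-step trajectory of the sampled system (16), $z_T=z_0+Dh$ for a vector $h$ with $\sum_j|h_j|^{2/3}\le\sum_{k<T}c(x_k,u_k)$.*

*Proof.* Step $k$ contributes $(v_j^2+v_ju_j+u_j^2/3)u'_j$ to $h_j$. Its absolute value is at most
$$\tfrac32(v_j^2+u_j^2)|u'_j|\le(v_j^2+u_j^2+u_j'^2)^{3/2}.$$
Sum over $k$ and $j$, using subadditivity of $|t|^{2/3}$. ∎

A *label cover* instance consists of a bipartite multigraph with edge set $\mathcal E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(s,t)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $s$ to that of $t$. The *value* is the largest fraction of edges that can be satisfied. We use two known results for instances of size $n_0$.

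- For every constant $b>0$, it is NP-hard to distinguish value $1$ from value at most $(\log n_0)^{-b}$, with $|\Sigma|\le n_0$ [19, Corollary 1.4].
- For every $\epsilon\in(0,1)$, no polynomial time algorithm distinguishes value $1$ from value at most $2^{-(\log n_0)^{1-\epsilon}}$, unless NP has quasi-polynomial time algorithms. This follows from the PCP theorem and parallel repetition [20].

**Theorem 5.** *Fix $b>0$. Consider inputs consisting of a sampled system (16) of dimension $n$ and an integer $B$. Let $x_\rho$ have last $z$-coordinate $-2\rho^3$ and all other coordinates zero. It is NP-hard to distinguish the following cases, each of which holds for all $\rho\in(0,1]$.*

*(a) Some control steers $x_\rho$ to the origin in six steps at cost at most $B\rho^2$.*

*(b) Every control, of any length, that steers $x_\rho$ into $\{|x|\le|x_\rho|/2\}$ has running cost greater than $(\log n)^bB\rho^2$.*

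*For each $\epsilon\in(0,1)$, the version with factor $2^{(\log n)^{1-\epsilon}}$ in (b) has no polynomial time algorithm, unless NP has quasi-polynomial time algorithms.*

*Proof.* Given a label cover instance, index the blocks by pairs $(e,\alpha)\in\mathcal E\times\Sigma$, so that $N=|\mathcal E||\Sigma|\ge2$. Let $\mathcal H\subset\mathbb R^N$ be the subspace on which, for edges $e=(s,t)$:

- the vector $h_s=h(e,\cdot)$ depends only on $s$;
- the vector $g_t(\beta)=\sum_{\pi_e(\alpha)=\beta}h(e,\alpha)$ depends only on $t$;
- the sum $\sum_\alpha h(e,\alpha)$ is the same for all edges.

Let $\ell(h)$ denote this sum for one fixed edge. The indicator vector of a labeling that satisfies all edges lies in $\mathcal H$ and has $\ell=1$. We may thus assume that $\ell$ does not vanish on $\mathcal H$, since otherwise linear algebra shows that the value is below $1$.

Write $\mathcal H=\ker D_0$, where $D_0$ has independent integer rows. Choose an integer $\kappa\ge N^2\|D_0^+\|$ of polynomial bit length, where $D_0^+$ is the pseudoinverse. Let $D$ consist of the rows of $\kappa D_0$ followed by the row $\ell$. It has full row rank. Put $B=38|\mathcal E|$.

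*1) The value is $1$.* A satisfying labeling selects $|\mathcal E|$ blocks. In all of them simultaneously, move $(v_j,w_j)/\rho$ along
$$(0,0),\ (1,0),\ (1,1),\ (-1,1),\ (-1,2),\ (0,2),\ (0,0).$$
This returns $a_j$ to zero and gives $h_j=2\rho^3$. The partial sums of $h$ stay in $\mathcal H$, so only the last coordinate of $z$ moves, and the final state is zero. The cost is
$$26|\mathcal E|\rho^2+2|\mathcal E|\rho^4+10\rho^6\le B\rho^2.$$

*2) A cheap control gives a good labeling.* Suppose some control reaches $|x|\le\rho^3$ at running cost at most $K|\mathcal E|\rho^2$, where $K\ge1$. Dividing the vector of Lemma 4 by $\rho^3$ gives $h$ with
$$\sum_j|h_j|^{2/3}\le K|\mathcal E|,\qquad |D_0h|\le1/\kappa,\qquad \ell(h)\ge1.$$
Orthogonal projection onto $\mathcal H$ moves $h$ by at most $N^{-2}$. It increases the sum by at most $1$ and leaves $\ell\ge1/2$. After normalizing, we obtain $h\in\mathcal H$ with $\ell(h)=1$ and $\sum_j|h_j|^{2/3}\le4K|\mathcal E|$.

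Give each $t$ a label $\beta_t$ that maximizes $|g_t|$. Give each $s$ a random label $\alpha$, with probability proportional to $|h_s(\alpha)|^{2/3}$.

At least half of the edges $e=(s,t)$ have $\sum_\alpha|h_s(\alpha)|^{2/3}\le8K$. For such an edge, subadditivity gives $\sum_\beta|g_t(\beta)|^{2/3}\le8K$, and hence
$$1\le\sum_\beta|g_t(\beta)|\le8K\,|g_t(\beta_t)|^{1/3}.$$
It follows that
$$\sum_{\pi_e(\alpha)=\beta_t}|h_s(\alpha)|^{2/3}\ge|g_t(\beta_t)|^{2/3}\ge(8K)^{-2}.$$
The edge is therefore satisfied with probability at least $(8K)^{-3}$. The value of the instance is at least $2^{-10}K^{-3}$.

Take $K=38(\log n)^b$. Since $n$ is polynomial in $n_0$, large instances of value at most $(\log n_0)^{-3b-1}$ give case (b). The second label cover result, applied with $\epsilon/2$, gives the last assertion in the same way. ∎

**Corollary 2.** *For the sampled systems (16) and every fixed $b>0$, the following are NP-hard to approximate within $(\log n)^b$. Here $\rho\in(0,1]$ is any prescribed scale of polynomial bit length.*

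- *The cost-to-go $J^*(x_\rho)$, and its leading coefficient $\liminf_{\rho\to0}\rho^{-2}J^*(x_\rho)$.*
- *The free final time cost $J^M(x_\rho)$, for $0<M\le\rho^6$.*
- *The cost $J^T(x_\rho)$, for any horizon $T\ge6$ of polynomial length, with $S$ part of the input.*

*Proof.* In case (a), all three costs are at most $(B+1)\rho^2$. In case (b), every finite-cost trajectory of IH-OCP and every feasible trajectory of AC-OCP enters $\{|x|\le\rho^3\}$. A trajectory of FH-OCP either ends in this set or pays a terminal cost above $S\rho^6$. Take $S\ge(\log n)^bB\rho^{-4}$. As $b$ is arbitrary, constant factors do not matter. ∎

**Remark 1.** Theorem 4 also fails in degree three, at every horizon $T\ge6$. From $x_\rho$, a small control changes $z$ only by $O(|u|^3)$ and costs at least $|u|^2$. Hence $u=0$ is a strict local minimum for every $S$. For $N=1$, $D=1$ and $S=\rho^{-5}$, its cost is of order $\rho$, while the optimum is $O(\rho^2)$. The same argument makes $u=0$ a strict local minimum for the car-like robot of [1], with positive diagonal weights, when it starts at rest with a purely lateral offset.

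## V. Conclusions

For generalized Brockett integrators near the origin, with unit quadratic stage cost and a large terminal weight, the horizon determines whether the finite horizon problem is tractable. Polynomial time approximation begins at about $2\sqrt q$ steps, and local minima of small cost become reliable at about $q$ steps. The infinite horizon cost of these systems is given to leading order by a semidefinite program. In degree three, neither a long horizon nor a free final time permits even a polylogarithmic approximation in polynomial time, unless P = NP.

The positive results are local and are proved only for the nilpotent systems (1). Their extension to systems with drift remains open here, as does the exact approximability in degree three.
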